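\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\intr}{int}

\title{Sensors on a Quadric: Sharp Limits for Joint Source and Parameter Estimation in Constant-Coefficient Advection-Diffusion Equations on $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
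Methods that estimate a pollution source together with the wind and the diffusivity rely on the sensor data to separate these unknowns. We determine when the data do so for the advection-diffusion equation on $\R^d$, $d\ge2$, with constant velocity, constant diffusion tensor and zero initial state. The unknown source is stationary, smooth, compactly supported, nonnegative and nonzero. Time series at finitely many points determine the coefficients, for all winds and sources, if and only if the points lie on no quadric whose quadratic part belongs to the linear class in which the inverse diffusion tensor is sought. For scalar diffusion this means no sphere and no hyperplane, so the least number of sensors in the plane is four. Under a priori bounds the recovery is H\"older stable with every exponent below one, and it is never Lipschitz stable. Our main construction changes the coefficients and compensates exactly by changing the source. For example, no finite array on a sphere determines a scalar diffusivity in calm air, and no finite array at two heights determines the vertical diffusivity in a horizontal wind. In both cases every source can be compensated by a signed one, and every source in general position by a nonnegative one if the change of coefficients is small. The construction rests on a complete description of the range of the spherical mean transform with finitely many centers. In bounded convex domains the examples persist up to an error with Gaussian decay in the distance to the boundary.
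\end{abstract}

\noindent\textbf{Keywords:} source inversion, joint recovery, sensor placement, spherical means, lower bounds.

\section{Introduction}

An air quality network records concentrations at a few fixed locations. Converting these records into emissions requires an advection-diffusion equation (ADE), whose velocity $V$ and diffusivity $D$ are often poorly known \cite{stockie,garcia}. It is therefore attractive to estimate the source $f$ and the coefficients $\gamma=(V,D)$ from the same records.

Anague, Hosseini, Karambal and Ngnotchouye \cite{anague} do this with physics-informed neural networks (PINNs). In the plane they recover a source and constant coefficients from as few as four interior sensors, together with some boundary samples. They find the diffusivity harder to estimate than the velocity. Their error bound is linear in the noise level and assumes that $\gamma$ is known. They leave identifiability and conditional stability of the joint problem open, and they expect that more sensors will improve the estimate of $D$.

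In this article we ask how far such results can be taken. Writing $\bz(\gamma,f)$ for the sensor records, the question is
\begin{equation}\label{eq:question}
\text{given }(\gamma,f),\text{ for which }\tilde\gamma\text{ is there a source }\tilde f\text{ with }\bz(\tilde\gamma,\tilde f)=\bz(\gamma,f)\,?
\end{equation}
Two such pairs have the same data misfit and zero PDE residual, so no architecture or weighting of the loss can separate them on the evidence of the data. We study \eqref{eq:question} for constant coefficients on $\R^d$. The answer is algebraic, and it depends on the sensors only through the quadrics that contain them. In particular, adding sensors along a ring or at two fixed heights may never remove the ambiguity in $D$.

\subsection{Main contributions}

The following results concern constant coefficients on $\R^d$, $d\ge2$, and smooth compactly supported stationary sources.

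\begin{itemize}
\item We identify three combinations of $V$ and $D$ that the records determine for every nonnegative nonzero source. Under a priori bounds they are H\"older stable with every exponent $\theta<1$ (Theorem~\ref{thm:stab}).

\item We prove that nothing more is determined (Theorem~\ref{thm:main}). Coefficients that share these combinations produce exactly the same records after a change of source, subject to a regularity condition on the diffusion tensor. That condition is automatic for sensors on an ellipsoid or on two parallel hyperplanes. Nonnegativity is preserved for small changes and sources in general position.

\item We deduce a necessary and sufficient condition on the array and the exact minimal number of sensors (Corollary~\ref{cor:count}).

\item We show that $\theta=1$ is impossible for every finite array. We also give lower bounds for arrays near a quadric and for bounded convex domains (Theorem~\ref{thm:lower}).

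\item We characterize the range of the spherical mean transform with any finite set of centers, on any connected open set avoiding the centers (Lemmas~\ref{lem:poly} and~\ref{lem:range}). Finitely many moment conditions are necessary and sufficient.
\end{itemize}

\subsection{Related work}

Recovering coefficients along with an unknown source or initial state is a passive measurement problem. Feizmohammadi \cite{feiz} proves uniqueness from one point in one dimension under support conditions. In higher dimensions, Feizmohammadi and Krupchyk \cite{fk} observe on an open subset of a closed manifold under geometric and genericity assumptions, and Chen et al.\ \cite{chen} use boundary data under structural assumptions. These works allow variable coefficients. Our coefficients are constant, but we use finitely many points in several dimensions and prove the converse as well. For point sensors and a known medium, source identification is studied by Rundell and Zhang \cite{rz}, Jin and Zhou \cite{jz}, and Yang and Deng \cite{yd}. The reflection ambiguity for sensors in a hyperplane is well known and appears, for instance, in \cite{yd}.

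The records are equivalent to spherical means of a weighted source. Finitely many centers do not determine a function \cite{aq}, so the source itself cannot be recovered here without further assumptions. When the centers fill a sphere, Agranovsky, Kuchment and Quinto \cite{akq} describe the range by moment conditions and by orthogonality conditions involving zeros of Bessel functions. We show that only moment conditions survive for finitely many centers. The closest results of this type that we know concern finitely many X-ray projections \cite{falconer,pss,boman}. Joint recovery of a sound speed and a source from full boundary data is treated, under structural assumptions, in \cite{fh,lu}.

Several of our tools are classical. Differentiating a functional equation until it becomes a closed linear system is standard in web geometry \cite{pp}. The operator in Appendix~\ref{app:regular} is a Fischer operator \cite{shapiro}. The extrapolation in Appendix~\ref{app:stab} is the usual three-circles argument on ellipses; compare \cite{dt}. Quadrics are also the degenerate configurations for finite bipartite frameworks \cite{br}, where every individual distance is observed. Here each sensor sees only a distribution of distances to a continuum of emitters. To our knowledge, the range theorem and the resulting answer to \eqref{eq:question} are new.

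\subsection{Outline}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:means} states three lemmas on spherical means. Section~\ref{sec:results} contains the stability estimate, the main construction and the lower bounds. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

\subsection{The ADE and the sensor records}

Fix $d\ge2$, $T>0$ and a set $X=\{x_1,\dots,x_N\}\subset\R^d$ of $N\ge2$ distinct sensors. Let $V\in\R^d$, let $D$ be a symmetric positive definite matrix, and put $\gamma=(V,D)$. For $f\in C_c^\infty(\R^d)$, let $u$ be the bounded solution of
\begin{equation}\label{eq:ade}
u_t+\nabla\cdot(Vu-D\nabla u)=f(x)\quad\text{in }\R^d\times(0,T],\qquad u(\cdot,0)=0 .
\end{equation}
We call $f$ \emph{admissible} if $f\ge0$ and $f\not\equiv0$. The \emph{records} are $z_j(t)=u(x_j,t)$. We write $\bz(\gamma,f)=(z_j)_{j=1}^N$ and use the supremum norm over $j$ and $t\in[0,T]$. The pointwise and accumulative observations of \cite{anague} are bounded functionals of the records, so our negative results apply to both.

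Set
\[
G=D^{-1},\qquad \beta=\tfrac12GV,\qquad \alpha=\tfrac14V\cdot GV=\beta\cdot D\beta,\qquad q_j(y)=(y-x_j)\cdot G(y-x_j),
\]
and define the weighted source
\[
g(y)=(\det G)^{1/2}e^{\beta\cdot(x_1-y)}f(y).
\]
The Gaussian fundamental solution of \eqref{eq:ade} gives $z_j(0)=0$ and
\begin{equation}\label{eq:record}
z_j'(t)=(4\pi t)^{-d/2}e^{-\alpha t+\beta\cdot(x_j-x_1)}\int_{\R^d}e^{-q_j(y)/(4t)}g(y)\,dy .
\end{equation}
Quantities attached to a second pair $(\tilde\gamma,\tilde f)$ carry a tilde.

\subsection{Equivalent coefficients}

Let $\cQ(X)$ be the linear space of symmetric matrices $Q$ for which $x\cdot Qx$ agrees on $X$ with an affine function. Its elements are the quadratic parts of the quadrics through the sensors. Define
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho_X(\gamma,\tilde\gamma)={}&|\tilde\alpha-\alpha|+\min_{c\in\R}\max_j|(\tilde\beta-\beta)\cdot x_j-c|\\
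&+\min_{b\in\R^d,\,c\in\R}\max_j|x_j\cdot(\tilde G-G)x_j-b\cdot x_j-c| .
\end{aligned}
\end{equation}
We write $\gamma\sim\tilde\gamma$ if $\rho_X(\gamma,\tilde\gamma)=0$. When $X$ lies in no hyperplane, this means
\begin{equation}\label{eq:equiv}
\tilde\beta=\beta,\qquad \beta\cdot(\tilde D-D)\beta=0,\qquad \tilde G-G\in\cQ(X).
\end{equation}

\section{Spherical means with finitely many centers}\label{sec:means}

For a compactly supported integrable function $h$, let $\cR_jh$ be the density of the image of $h\,dy$ under $q_j$. Thus
\[
\int_0^\infty\phi(s)\,\cR_jh(s)\,ds=\int_{\R^d}\phi(q_j(y))\,h(y)\,dy
\]
for continuous $\phi$. Up to a constant times $s^{d/2-1}$, $\cR_jh(s)$ is the mean of $h$ over the sphere $\{q_j=s\}$ of the metric $G$. It is smooth for $s>0$ if $h$ is smooth. We put $\cR=(\cR_j)_{j=1}^N$. By \eqref{eq:record} and uniqueness for the Laplace transform,
\begin{equation}\label{eq:reduce}
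\text{if }\gamma\sim\tilde\gamma,\text{ then}\qquad \bz(\gamma,f)=\bz(\tilde\gamma,\tilde f)\iff\cR g=\tilde\cR\tilde g .
\end{equation}
We therefore need to know the range of $\cR$ and how it depends on $G$.

\subsection{The range}

Every identity $\sum_j\phi_j\circ q_j=0$ imposes a condition on the range. The first lemma shows that all such identities are polynomial, even locally.

\begin{lemma}\label{lem:poly}
Let $U\subset\R^d\setminus X$ be nonempty, open and connected. Suppose that $\phi_j\in C^\infty(q_j(U))$ and $\sum_j\phi_j\circ q_j=0$ on $U$. Then every $\phi_j$ is a polynomial of degree at most $N-2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

Let $\cA(G)$ be the space of tuples $p=(p_1,\dots,p_N)$ of real polynomials in one variable with $\sum_jp_j\circ q_j\equiv0$. It is finite dimensional by Lemma~\ref{lem:poly}. We write $\psi\perp\cA(G)$ if $\sum_j\int p_j\psi_j\,ds=0$ for all $p\in\cA(G)$. Clearly $\cR h\perp\cA(G)$ for every $h$. The next lemma says that there is no other constraint.

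\begin{lemma}\label{lem:range}
Let $U\subset\R^d\setminus X$ be nonempty, open and connected, and let $I_j\subset q_j(U)$ be compact intervals. Consider tuples $\psi=(\psi_j)$ of smooth functions on $\R$ with $\supp\psi_j\subset I_j$ and $\psi\perp\cA(G)$.
\begin{enumerate}
\item[(a)] Every such $\psi$ equals $\cR h$ for some $h\in C_c^\infty(U)$.
\item[(b)] There are a compact set $K\subset U$ and constants $\varepsilon_0,C_k>0$ with the following property. If $|\tilde G-G|<\varepsilon_0$ and $\cA(G)\subset\cA(\tilde G)$, then every such $\psi$ equals $\tilde\cR h$ for a smooth $h$ with $\supp h\subset K$ and $\|h\|_{C^k}\le C_k\|\psi\|_{C^k}$ for all $k\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

\subsection{Dependence on the diffusion tensor}

Let $\cA_0(G)$ be the space of polynomial tuples satisfying the stronger identity
\begin{equation}\label{eq:lift}
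\sum_jp_j(r+\xi\cdot x_j+x_j\cdot Gx_j)=0\qquad\text{for all }(\xi,r)\in\R^d\times\R .
\end{equation}
Taking $\xi=-2Gy$ and $r=y\cdot Gy$ shows that $\cA_0(G)\subset\cA(G)$. A translation of $(\xi,r)$ shows that
\begin{equation}\label{eq:A0}
\cA_0(\tilde G)=\cA_0(G)\qquad\text{whenever }\tilde G-G\in\cQ(X).
\end{equation}
We call $G$ \emph{regular} if $\cA(G)=\cA_0(G)$. The same quadric that allows $G$ to move in \eqref{eq:A0} also forces regularity, with few exceptions.

\begin{lemma}\label{lem:regular}
Let $0\ne Q\in\cQ(X)$ and let $G$ be positive definite.
\begin{enumerate}
\item[(a)] If $Q$ is semidefinite, then $G$ is regular.
\item[(b)] For any such $Q$, all but finitely many of the positive definite matrices $G+\varepsilon Q$, $\varepsilon\in\R$, are regular.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\section{Error estimates and lower bounds for the joint problem}\label{sec:results}

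\subsection{Conditional stability}

Let $B_M$ be the ball of radius $M>1$ about the origin. Let $\mathcal K_M$ be the set of pairs $(\gamma,f)$ with $f$ admissible and
\[
|V|\le M,\qquad M^{-1}I\le D\le MI,\qquad \supp f\subset B_M,\qquad M^{-1}\le\textstyle\int f\le M .
\]
No bound on the derivatives of $f$ is imposed.

\begin{theorem}\label{thm:stab}
Let $X\subset B_M$ and $0<\theta<1$. There is a constant $C=C(d,T,M,\theta)$ such that
\[
\rho_X(\gamma,\tilde\gamma)\le C\,\|\bz(\gamma,f)-\bz(\tilde\gamma,\tilde f)\|^\theta
\qquad\text{for all }(\gamma,f),(\tilde\gamma,\tilde f)\in\mathcal K_M .
\]
In particular, if $f$ and $\tilde f$ are admissible and the records agree, then $\gamma\sim\tilde\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\subsection{Coefficients that the sensors cannot distinguish}

\begin{definition}
An admissible source $f$ is \emph{in general position}, relative to $X$ and $G$, if $\{f>0\}$ is connected and the sets
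\[
E_j=\{y\in\supp f:\ q_j(y)=\min\nolimits_{\supp f}q_j\ \text{ or }\ q_j(y)=\max\nolimits_{\supp f}q_j\}
\]
are pairwise disjoint.
\end{definition}

This holds whenever $\{f>0\}$ is a ball of the metric $G$ whose center is on no line through two sensors. Indeed, $E_j$ then lies on the line through $x_j$ and the center, and it omits the center. Adding a small bump on a large ball of this kind shows that every admissible source is a $C^\infty$ limit of sources in general position. Sensors may lie inside the support.

Our main result is the converse of Theorem~\ref{thm:stab}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\gamma\sim\tilde\gamma$, with $\tilde G$ regular. For every $f\in C_c^\infty(\R^d)$ there is a possibly signed $\tilde f\in C_c^\infty(\R^d)$ with $\bz(\tilde\gamma,\tilde f)=\bz(\gamma,f)$.
\item[(b)] Let $G$ be regular and let $f$ be in general position. There are $\varepsilon_0,C_k>0$ such that, for every $\tilde\gamma\sim\gamma$ with $\varepsilon=|\tilde\gamma-\gamma|<\varepsilon_0$, there is an admissible $\tilde f$ with
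\[
\bz(\tilde\gamma,\tilde f)=\bz(\gamma,f),\qquad \|\tilde f-f\|_{C^k}\le C_k\varepsilon\quad(k\ge0).
\]
The support of $\tilde f$ lies within distance $C_0\varepsilon$ of $\supp f$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Under the hypotheses of (b), a nearby $\tilde\gamma$ fits the data with some admissible source if and only if $\tilde\gamma\sim\gamma$. If $\cQ(X)=\{0\}$, no regularity is needed, because $\gamma\sim\tilde\gamma$ forces $\tilde G=G$ and one can take $\tilde g=g$. If $\cQ(X)\ne\{0\}$, Lemma~\ref{lem:regular} applies. Example~\ref{ex:irregular} shows that regularity cannot be dropped from (a).

Now let $\cS$ be a linear space of symmetric matrices containing $I$. We say that $X$ \emph{identifies} $\cS$ if equal records imply $\gamma=\tilde\gamma$, for all velocities, all $G,\tilde G\in\cS$ and all admissible sources.

\begin{corollary}\label{cor:count}
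The array $X$ identifies $\cS$ if and only if no nonzero polynomial $x\cdot Qx+b\cdot x+c$ with $Q\in\cS$ vanishes on $X$. The least size of such an array is $\dim\cS+d+1$. If $X\subset B_M$ identifies $\cS$, then for pairs in $\mathcal K_M$ with $G,\tilde G\in\cS$,
\begin{equation}\label{eq:upper}
|\gamma-\tilde\gamma|\le\frac{C(d,T,M,\theta)}{\sigma(X)}\,\|\bz(\gamma,f)-\bz(\tilde\gamma,\tilde f)\|^\theta ,
\end{equation}
where $\sigma(X)>0$ is the minimum of $\max_j|x_j\cdot Qx_j+b\cdot x_j+c|$ over $Q\in\cS$, $b$ and $c$ with $|Q|+|b|=1$.
\end{corollary}
\begin{proof}
Suppose that there is no such polynomial. Then $\sigma(X)>0$, and \eqref{eq:rho} gives $\sigma(X)(|\tilde G-G|+|\tilde\beta-\beta|)\le\rho_X$. Since $\gamma$ is a Lipschitz function of $(\beta,G)$ on $\mathcal K_M$, Theorem~\ref{thm:stab} yields \eqref{eq:upper} and uniqueness.

Suppose that there is such a polynomial with $Q\ne0$. By Lemma~\ref{lem:regular}, some $G=I+\varepsilon Q\in\cS$ is regular. Apply Theorem~\ref{thm:main}(b) with $V=\tilde V=0$ and $\tilde G=G+\varepsilon'Q$ for small $\varepsilon'\ne0$. If instead $Q=0$, then $X$ lies in a hyperplane. Take $D=I$ and $V\ne0$ normal to the hyperplane, and reflect both $V$ and $f$ in it. The records do not change.

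Finally, the polynomials in question form a space of dimension $\dim\cS+d+1$. Fewer point evaluations always have a common kernel, and a suitable choice of that many has none.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Diffusion tensor & Arrays that fail (hyperplanes included) & $d=2$ & $d=3$\\
\midrule
scalar & on a sphere & 4 & 5\\
diagonal & on a quadric without mixed terms & 5 & 7\\
full & on any quadric & 6 & 10\\
\bottomrule
\end{tabular}
\caption{Least number of sensors that determine $(V,D)$ for all winds and admissible sources.}
\end{table}

These counts include calm air. If $D$ is scalar and $V\ne0$, then \eqref{eq:equiv} shows that $d+1$ affinely independent sensors already suffice.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $X$ and $\gamma$ be arbitrary, and let $f$ be admissible. For every direction $\dot\gamma=(\dot V,\dot D)$ with $\dot D$ symmetric and every $\mu>0$, there is $h\in C_c^\infty(\{f>0\})$ such that, for all small $\varepsilon>0$, the source $f+\varepsilon h$ is admissible and
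\[
\|\bz(\gamma+\varepsilon\dot\gamma,f+\varepsilon h)-\bz(\gamma,f)\|\le\mu\varepsilon .
\]
\item[(b)] In the setting of Theorem~\ref{thm:main}(b), move each sensor by a distance at most $\ell$. The records of the two pairs at the new sensors differ by at most $C\ell\,|\tilde\gamma-\gamma|$, with $C$ independent of $\ell$ and $\tilde\gamma$.
\item[(c)] Let $(\gamma,f)$ and $(\tilde\gamma,\tilde f)$ have the same records on $\R^d$. There are $R_0,c,C>0$ with the following property. Let $\Omega\supset B_R$ be a bounded convex domain, with $R\ge R_0$. Pose both problems in $\Omega$, with zero Dirichlet data on a closed, possibly empty, part of $\partial\Omega$ and zero conormal derivative on the rest. Then their records differ by at most $Ce^{-cR^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (a) shows that Theorem~\ref{thm:stab} and \eqref{eq:upper} fail for $\theta=1$: take $V\ne0$ and $\dot\gamma=(V,0)$, so that $\rho_X\ge2\alpha\varepsilon$. Bounds on derivatives of the source do not help, since $f+\varepsilon h\to f$ in $C^\infty$. Hence an error bound linear in the noise, like the one in \cite{anague} for known coefficients, cannot hold for the joint problem with point sensors on $\R^d$.

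For part (b), suppose that the equivalence class of $\gamma$ contains a nonconstant curve through $\gamma$, as it does in Examples~\ref{ex:ring} and~\ref{ex:heights}. Two pairs whose records are within $2\delta$ can produce the same data at noise level $\delta$. So every estimator using the displaced array has worst-case error at least $c\min\{1,\delta/\ell\}$. Part (c) shows that, if $\gamma\ne\tilde\gamma$, any $\theta$-H\"older estimate in $\Omega$ covering the two pairs needs a constant of order at least $e^{c\theta R^2}$.

\section{Examples}\label{sec:examples}

\begin{example}[A ring of sensors in calm air]\label{ex:ring}
Let $X$ be any finite subset of a sphere, and let $V=0$ and $D=\kappa I$. Then $I\in\cQ(X)$, so every $G$ is regular and $(0,\kappa I)\sim(0,\tilde\kappa I)$ for all $\tilde\kappa>0$. The records of any source are therefore reproduced exactly with \emph{any} diffusivity and a signed source. If $f$ is in general position and supported inside the sphere, every $\tilde\kappa$ near $\kappa$ fits with a nonnegative source, also supported inside. By contrast, $d+2$ sensors on no common sphere or hyperplane determine $\kappa$.
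\end{example}

\begin{example}[Sensors at two heights]\label{ex:heights}
Let $d=3$, $D=\operatorname{diag}(D_1,D_2,D_3)$ and $V=(V_1,V_2,0)$. Place any finite number of sensors on two horizontal planes. Then $\operatorname{diag}(0,0,1)\in\cQ(X)$, so every $G$ is regular. Changing $D_3$ alone changes neither $\alpha$ nor $\beta$. Thus every value of $D_3$ fits the records with a signed source. If $f$ is in general position, all nearby values fit with a nonnegative source. This holds for every horizontal wind speed.
\end{example}

\begin{example}[Photoacoustic detectors]
Let $w_{tt}=c^2\Delta w$ with $w(\cdot,0)=f$ and $w_t(\cdot,0)=0$. The trace $w(x_j,\cdot)$ depends only on the spherical means of $y\mapsto f(x_j+cy)$ about the origin. It is therefore determined by $\cR_jg$, with $G=c^{-2}I$ and $V=0$. Let the detectors form a finite subset of a sphere, and let $f$ be any smooth function compactly supported inside it. Write $f$ as a difference of two sources in general position supported inside the sphere, and apply Example~\ref{ex:ring} to each. For every $\tilde c$ near $c$ we obtain a smooth $\tilde f$, supported inside the sphere, with identical traces for all time. So finitely many point detectors on a sphere never determine a constant sound speed when the initial pressure is unrestricted in sign.
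\end{example}

\begin{example}[An irregular tensor]\label{ex:irregular}
Let $X\subset\R^2$ consist of $x_0=0$ and the four points $\pm e_1,\pm e_2$, indexed by $1,\dots,4$. Then $Q=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\in\cQ(X)$. Take $V=\tilde V=0$, $\tilde G=I$ and $G=I+\varepsilon Q$ with $0<\varepsilon<1$, so that $\gamma\sim\tilde\gamma$. Direct calculation gives
\[
\sum_{j=1}^4q_j^2-4(q_0+1)^2-8q_0=8\varepsilon\,(2y_1y_2+\varepsilon|y|^2).
\]
The same combination of the $\tilde q_j$ vanishes, so it defines an element of $\cA(\tilde G)$. If $f$ is admissible and supported in the first quadrant, the right side has positive integral against $g$. By \eqref{eq:reduce}, no $\tilde f$ reproduces the records.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For constant coefficients on $\R^d$, the quadrics through the sensors decide whether the wind and the diffusivity can be separated from an unknown source. In the plane with scalar diffusion, four is the least number of sensors that works for all winds and admissible sources. The possible H\"older exponents are exactly those below one. When the sensors are in no hyperplane, $D^{-1}V$ is always determined, whereas $D$ can remain ambiguous for arbitrarily large arrays and despite a positivity constraint. An array should therefore be kept away from the relevant quadrics, and $\sigma(X)$ measures how well this is done.

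We have not treated variable or time-dependent coefficients. In bounded domains we have proved only the approximate statement in Theorem~\ref{thm:lower}(c), and the effect of the boundary may restore exact uniqueness. Our results therefore do not contradict the computations in \cite{anague}. They show that, for the degenerate arrays above, any success in estimating $D$ must come from the boundary, from other data, or from prior information about the source beyond smoothness and sign.

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\emph{Step 1: reduction to the plane.}
After a linear change of variables, $G=I$. Fix a two-dimensional subspace $\Pi$ on which the sensors have distinct orthogonal projections. Let $y^0\in U$ be a point whose projection is on no line through two projected sensors. Such points are dense in $U$. It suffices to prove that $\phi_j$ agrees near $q_j(y^0)$ with a polynomial of degree at most $N-2$. Continuity then gives $\phi_j^{(N-1)}=0$ on the interval $q_j(U)$.

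On the plane $y^0+\Pi$, the function $q_j$ is the squared distance to the projection of $x_j$ plus a constant, which we absorb into $\phi_j$. We may thus assume that $d=2$ and identify $\R^2$ with $\C$.

\medskip\noindent\emph{Step 2: a closed differential system.}
Put $n=N-1$, $a_j=y-x_j$ and $b_j=\bar y-\bar x_j$, so that $q_j=a_jb_j$. Apply $\partial_y^{\,n-m}\partial_{\bar y}^{\,m}$ to $\sum_j\phi_j(a_jb_j)=0$. For $m=0,\dots,n$ this gives
\begin{equation}\label{eq:prolong}
\sum_{j=1}^N\ \sum_{k=0}^{\min(m,n-m)}c_{mk}\,a_j^{m-k}b_j^{\,n-m-k}\phi_j^{(n-k)}(a_jb_j)=0,
\qquad c_{mk}=\binom{n-m}{k}\frac{m!}{(m-k)!}.
\end{equation}
The derivatives of order $n$ are multiplied by the $N\times N$ matrix $(a_j^mb_j^{\,n-m})$. Its determinant is $\pm\prod_{i<j}(a_ib_j-a_jb_i)$. This vanishes only on the lines through pairs of sensors, so it is nonzero near $y^0$. There, \eqref{eq:prolong} expresses the derivatives of order $n$ linearly in terms of those of lower order, with real analytic coefficients.

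Restrict to a real line through $y^0$ along which every $q_j$ has nonzero derivative at $y^0$. The vector $(\phi_j^{(k)}\circ q_j)_{j\le N,\,k<n}$ then solves a linear ODE with analytic coefficients. Hence each $\phi_j$ is analytic near $q_j(y^0)$. We may now replace $\bar y$ by an independent complex variable $w$. With $b_j=w-\bar x_j$, the original identity and \eqref{eq:prolong} hold for $(y,w)\in\C^2$ near $(y^0,\overline{y^0})$.

\medskip\noindent\emph{Step 3: the germs are entire.}
We have
\[
a_ib_j-a_jb_i=(x_j-x_i)w-(\bar x_j-\bar x_i)y+x_i\bar x_j-x_j\bar x_i .
\]
For fixed $y$ this has a single root $w=w_{ij}(y)$, which is a nonconstant affine function of $y$.

Fix $y$ near $y^0$. By \eqref{eq:prolong}, the vector $(\phi_j^{(k)}(a_jb_j))_{j\le N,\,k<n}$ solves a linear ODE in $w$. Its coefficients are rational, with finite poles only at the points $w_{ij}(y)$. The map $w\mapsto a_lb_l$ is an affine bijection of $\C$. So the germ of $\phi_l$ at $(y-x_l)(\overline{y^0}-\bar x_l)$ continues analytically along every path that avoids the finite set
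\[
\Sigma_l(y)=\{(y-x_l)(w_{ij}(y)-\bar x_l):\ i<j\}.
\]

Suppose that the Taylor series of $\phi_l$ at $q_l(y^0)$ has finite radius of convergence. Let $s_*$ be a singular point on the boundary of its disc. Each element of $\Sigma_l(y)$ is a nonconstant polynomial in $y$, so we can choose $y$ arbitrarily close to $y^0$ with $s_*\notin\Sigma_l(y)$. Continue $\phi_l$ along a path that avoids $\Sigma_l(y)$ and stays inside the disc until it ends at $s_*$. This extends the sum of the series holomorphically to a neighborhood of $s_*$, a contradiction. Thus all the germs are entire, and the identities hold on $\C^2$.

\medskip\noindent\emph{Step 4: polynomial growth.}
Fix $y=y^0$. Put $\Theta_{jk}(w)=w^k\phi_j^{(k)}(a_jb_j)$ and $\Theta=(\Theta_{jk})_{j\le N,\,k<n}$. Multiplying \eqref{eq:prolong} by $w^m$ gives
\[
\sum_j\sum_kc_{mk}\,a_j^{m-k}(b_j/w)^{n-m-k}\,\Theta_{j,n-k}=0 .
\]
As $w\to\infty$ the coefficients converge. The matrix multiplying $(\Theta_{jn})_j$ tends to the invertible Vandermonde matrix $(a_j^m)$. Hence $|\Theta_{jn}|\le C|\Theta|$ for large $|w|$. Since
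\[
w\,\Theta_{jk}'=k\,\Theta_{jk}+a_j\Theta_{j,k+1},
\]
we obtain $|\Theta'|\le C|\Theta|/|w|$. Gronwall's inequality along rays gives $|\Theta(w)|\le C|w|^C$ for large $|w|$. By Liouville's theorem, each $\phi_j$ is a polynomial.

Suppose that they are not all zero. Let $e$ be the largest degree and $c_j$ the coefficient of $s^e$ in $\phi_j$. The coefficient of $w^e$ in $\sum_j\phi_j(a_jb_j)=0$ is $\sum_jc_j(y-x_j)^e$. Hence $\sum_jc_jx_j^k=0$ for $0\le k\le e$. The $x_j$ are distinct and the $c_j$ are not all zero, so $e\le N-2$. \qed

\section{Proof of Lemma~\ref{lem:range}}\label{app:range}

Part (a) is the case $\tilde G=G$ of (b). We construct a right inverse of $\cR$ up to a smoothing error and then use Fredholm theory. Balls are taken in the metric $G$.

\medskip\noindent\emph{Step 1: cutoff functions.}
For each $j$, choose points of $U$ at which $q_j$ takes the two endpoint values of $I_j$. Join all these points by paths in $U$. Cover the resulting compact connected set by finitely many small open balls that meet it, have closures in $U$, and have centers on no line through two sensors. Their union $W$ is connected. Put $J_j=q_j(\overline W)$. Then $I_j\subset q_j(W)=\intr J_j$.

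In each ball take the closed diameter lying on the line through its center and $x_j$. Let $\Gamma_j$ be the union of these diameters, so that $q_j(\Gamma_j)=J_j$. For $i\ne j$, every $y\in\Gamma_j$ has two properties.
\begin{enumerate}
\item[(i)] The point $y$ is not on the line through $x_i$ and $x_j$. Indeed, that line meets the line carrying the diameter only at $x_j\notin U$.
\item[(ii)] We have $q_i(y)\in\intr J_i$. Indeed, the extrema of $q_i$ on the closed ball are attained only at the ends of a different diameter.
\end{enumerate}
Both conditions are open. Choose $0\le\chi_j\in C_c^\infty(U)$, equal to $1$ near $\Gamma_j$, such that (i) and (ii) hold on $\supp\chi_j$. Then $m_j=\cR_j\chi_j$ is smooth and positive on $J_j$.

\medskip\noindent\emph{Step 2: an approximate right inverse.}
Let $\mathcal H=\bigoplus_jL^2(J_j)$ and $\mathcal D=\bigoplus_jC_c^\infty(\intr J_j)$, with functions extended by zero. For $\eta\in\mathcal H$ put
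\[
P\eta=\sum_j\chi_j\cdot(\eta_j/m_j)\circ q_j .
\]
Applying $\cR_j$ to the $j$th term returns $\eta_j$. For $i\ne j$, property (i) makes $(q_i,q_j)$ a submersion near $\supp\chi_j$. The image of $\chi_j\,dy$ under this map therefore has a smooth density $k_{ij}$. By (ii), $k_{ij}\in C_c^\infty(\intr J_i\times\R)$. Consequently
\[
\cR P=I+S,\qquad (S\eta)_i(s)=\sum_{j\ne i}\int_{J_j}k_{ij}(s,s')\frac{\eta_j(s')}{m_j(s')}\,ds' .
\]
The operator $S$ is compact on $\mathcal H$ and maps $\mathcal H$ into $\mathcal D$. Its adjoint maps into smooth functions.

\medskip\noindent\emph{Step 3: the cokernel.}
Let $\mathcal M=(I+S)\mathcal H+\cR(C_c^\infty(W))$. This space contains the range of $I+S$, which is closed and of finite codimension. Hence $\mathcal M$ is closed.

If $\phi\perp\mathcal M$, then $\phi=-S^*\phi$ is smooth, and $\sum_j\phi_j\circ q_j=0$ on $W$. Lemma~\ref{lem:poly} gives $\phi\in\cA(G)$. Conversely $\cA(G)\perp\mathcal M$. Thus $\mathcal M=\cA(G)^\perp$, and there are $h_1,\dots,h_e\in C_c^\infty(W)$ such that
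\[
\mathcal T(\eta,c)=(I+S)\eta+\sum_lc_l\,\cR h_l
\]
maps $\mathcal H\oplus\R^e$ onto $\cA(G)^\perp$.

\medskip\noindent\emph{Step 4: perturbation and smoothness.}
Keep $J_j$, $\chi_j$ and $h_l$ fixed, and define $\tilde m_j,\tilde P,\tilde S,\tilde{\mathcal T}$ using $\tilde q_j$. Property (i) does not involve $G$. For $\tilde G$ near $G$ we still have $\tilde m_j>0$ on $J_j$. Also, $\tilde q_i$ maps $\supp h_l$, and $\supp\chi_j$ for $j\ne i$, into a fixed compact subset of $\intr J_i$. The functions $\tilde m_j$, $\tilde k_{ij}$ and $\tilde\cR h_l$ depend continuously on $\tilde G$ in every $C^k$ norm. In particular, $\tilde{\mathcal T}\to\mathcal T$ in operator norm as $\tilde G\to G$.

If $\cA(G)\subset\cA(\tilde G)$, the range of $\tilde{\mathcal T}$ lies in $\cA(G)^\perp$. By a Neumann series, $\tilde{\mathcal T}$ is then onto this space for small $|\tilde G-G|$, with a uniformly bounded right inverse. Solve $\tilde{\mathcal T}(\eta,c)=\psi$ with $\|\eta\|_{\mathcal H}+|c|\le C\|\psi\|_{\mathcal H}$. Then
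\[
\eta=\psi-\tilde S\eta-\sum_lc_l\,\tilde\cR h_l
\]
belongs to $\mathcal D$ and satisfies $\|\eta\|_{C^k}\le C_k\|\psi\|_{C^k}$. The function $h=\tilde P\eta+\sum_lc_lh_l$ has the required properties, with $K=\overline W\cup\bigcup_j\supp\chi_j$. \qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

Write $Q(\partial)=\sum_{i,k}Q_{ik}\partial_{\xi_i}\partial_{\xi_k}$. Let $\mathcal P$ be the space of polynomials in $\xi$ of degree at most $N-4$, with $\mathcal P=\{0\}$ if $N<4$. We first show that if $G$ is not regular, then the operator
\begin{equation}\label{eq:fischer}
\mathcal P\to\mathcal P,\qquad w\mapsto Q(\partial)\big[(1-\xi\cdot G^{-1}\xi)\,w\big]
\end{equation}
has a nonzero kernel.

Take $p\in\cA(G)\setminus\cA_0(G)$, and let $F(\xi,r)$ be the left side of \eqref{eq:lift}. It is a nonzero polynomial, of degree at most $N-2$ by Lemma~\ref{lem:poly}. It vanishes on the paraboloid $r=\xi\cdot G^{-1}\xi/4$. Choose $b,c$ with $x_j\cdot Qx_j=b\cdot x_j+c$ for all $j$. Differentiating term by term gives
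\[
Q(\partial)F=(b\cdot\nabla_\xi\,\partial_r+c\,\partial_r^2)F .
\]
Give each $\xi_i$ weight $1$ and $r$ weight $2$, and let $F_*$ be the component of $F$ of highest weight. The operator on the left lowers weight by $2$, and those on the right lower it by at least $3$. Hence $Q(\partial)F_*=0$. The paraboloid is invariant under $(\xi,r)\mapsto(\lambda\xi,\lambda^2r)$, so $F_*$ also vanishes on it.

By homogeneity, $v(\xi)=F_*(\xi,1/4)$ is a nonzero polynomial. It has degree at most $N-2$, satisfies $Q(\partial)v=0$, and vanishes on the ellipsoid $\xi\cdot G^{-1}\xi=1$. Therefore $v=(1-\xi\cdot G^{-1}\xi)w$ with $0\ne w\in\mathcal P$, which proves the claim.

\medskip\noindent\emph{Part (a).}
Let $w$ be in the kernel of \eqref{eq:fischer}, and put $v=(1-\xi\cdot G^{-1}\xi)w$. Integration by parts over the solid ellipsoid gives $\int\nabla v\cdot Q\nabla v=0$. If $Q$ is semidefinite, it follows that $Q\nabla v=0$. Then $v$ is constant along lines parallel to a nonzero vector in the range of $Q$. Since $v$ vanishes on the ellipsoid, $v=0$. So \eqref{eq:fischer} is injective and $G$ is regular.

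\medskip\noindent\emph{Part (b).}
A linear change of $\xi$ reduces to $G=I$ and $Q=\operatorname{diag}(\mu_1,\dots,\mu_d)$. For positive definite $G+\varepsilon Q$, rescale $\xi_i$ by $\sqrt{1+\varepsilon\mu_i}$. The operator \eqref{eq:fischer} for $G+\varepsilon Q$ becomes
\[
\mathcal F_\varepsilon w=\sum_i\frac{\mu_i}{1+\varepsilon\mu_i}\,\partial_{\xi_i}^2\big[(1-|\xi|^2)w\big].
\]
Its determinant on $\mathcal P$ is a rational function of $\varepsilon$. Letting $\varepsilon\to\infty$ in this formula, $\varepsilon\mathcal F_\varepsilon$ converges to
\[
w\mapsto\sum_{i:\,\mu_i\ne0}\partial_{\xi_i}^2\big[(1-|\xi|^2)w\big],
\]
which is injective by the argument for (a). The determinant is therefore not identically zero, and it has finitely many zeros. \qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

Constants depend only on $d,T,M,\theta$. Let $\delta=\|\bz(\gamma,f)-\bz(\tilde\gamma,\tilde f)\|$. Since $\rho_X$ is bounded on $\mathcal K_M$, we may assume that $\delta$ is small. Define
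\[
F_j(\lambda)=(4\pi)^{-d/2}e^{\beta\cdot(x_j-x_1)}\int e^{-\lambda q_j(y)/4}g(y)\,dy,\qquad H_j(t)=e^{-\alpha t}F_j(1/t).
\]
The functions $F_j$ are entire and are bounded on compact sets uniformly over $\mathcal K_M$. Also $F_j(0)\ge c>0$. Hence there is a uniform $t_*>0$ with
\[
|F_j(\lambda)/F_j(0)-1|\le\tfrac12\qquad\text{for }|\lambda|\le1/t_* .
\]

By \eqref{eq:record}, $Y_j(\zeta)=z_j(e^\zeta)-z_j(T)$ has derivative $e^{(1-d/2)\zeta}H_j(e^\zeta)$. So $Y_j$ extends to an entire function, again with uniform bounds on compact sets. On $[\log T-2,\log T]$ we have $|Y_j-\tilde Y_j|\le2\delta$.

Substitute $\zeta=\log T-1+(w+w^{-1})/2$, which maps $|w|=1$ onto this segment. For $r>1$, apply Hadamard's three-circles theorem with radii $1$, $r$ and $r^{1/(1-\theta)}$. It gives $|Y_j-\tilde Y_j|\le C_r\delta^\theta$ on the ellipse corresponding to $|w|=r$, and hence inside it. Choose $r$ so that the ellipse contains the segment $\log t_*+i[-\pi,\pi]$ in its interior. Cauchy's estimate for the derivative then gives
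\[
|H_j(t)-\tilde H_j(t)|\le C\delta^\theta\qquad\text{for }|t|=t_* .
\]

For $|t|\ge t_*$, a logarithm of $H_j$ is
\[
L_j(t)=-\alpha t+\log F_j(0)+\operatorname{Log}\big(F_j(1/t)/F_j(0)\big),
\]
where $\operatorname{Log}$ is the principal branch. On $|t|=t_*$ we have $|H_j|\ge c$, and so $|\tilde H_j/H_j-1|\le C\delta^\theta\le1/2$. The function $\tilde L_j-L_j$ is a continuous logarithm of this ratio on the circle, and it is real at $t=t_*$. It is therefore the principal logarithm, and $|\tilde L_j-L_j|\le C\delta^\theta$ on the circle.

Let $m=\int yg/\int g$. The Laurent expansion of $L_j$ is
\[
L_j(t)=-\alpha t+(\beta\cdot x_j+c_0)-\frac{x_j\cdot Gx_j-2x_j\cdot Gm+c_1}{4t}+O(t^{-2}),
\]
where $c_0$ and $c_1$ do not depend on $j$. By Cauchy's formula, the coefficients of $t$, $1$ and $t^{-1}$ in $\tilde L_j-L_j$ are $O(\delta^\theta)$. These bound the three terms of \eqref{eq:rho}.

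For the last assertion of the theorem, any two pairs with admissible sources lie in $\mathcal K_M$ for large $M$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:reduce}, it suffices to find $\tilde g$ with $\tilde\cR\tilde g=\cR g$ and to set
\[
\tilde f(y)=(\det\tilde G)^{-1/2}e^{-\tilde\beta\cdot(x_1-y)}\tilde g(y).
\]
Let $L=\tilde G^{-1/2}G^{1/2}$. Then
\begin{equation}\label{eq:isometry}
\tilde q_j\big(x_j+L(y-x_j)\big)=q_j(y).
\end{equation}
In both parts we first use \eqref{eq:isometry} to match the means near the ends of their ranges. We then remove the remaining discrepancy with Lemma~\ref{lem:range}.

\medskip\noindent\emph{Part (a).}
Choose $\omega_j\in C_c^\infty(\R^d)$ with disjoint supports and $\omega_j=1$ near $x_j$. Put
\[
g_0(y)=\sum_j\omega_j(y)\,|\det L|^{-1}g\big(x_j+L^{-1}(y-x_j)\big).
\]
By \eqref{eq:isometry}, $\psi_j=\cR_jg-\tilde\cR_jg_0$ vanishes for small $s$. Hence $\psi_j\in C_c^\infty(0,\infty)$. Regularity of $\tilde G$ and \eqref{eq:A0} give
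\[
\cA(\tilde G)=\cA_0(\tilde G)=\cA_0(G)\subset\cA(G).
\]
So both $\cR g$ and $\tilde\cR g_0$ are orthogonal to $\cA(\tilde G)$, and so is $\psi$. Apply Lemma~\ref{lem:range}(a) to $\tilde G$ and $U=\R^d\setminus X$. It gives $h$ with $\tilde\cR h=\psi$, and we take $\tilde g=g_0+h$.

\medskip\noindent\emph{Part (b).}
Let $U=\{f>0\}\setminus X$. This set is connected because $d\ge2$, and its closure is $\supp f$. Since $q_j$ is an open map on $U$,
\[
q_j(U)=\big(\min\nolimits_{\supp f}q_j,\ \max\nolimits_{\supp f}q_j\big).
\]
The compact sets $E_j$ are disjoint. Choose $\vartheta_j,\omega_j\in C_c^\infty(\R^d)$ such that the $\vartheta_j$ have disjoint supports, $\vartheta_j=1$ on $\supp\omega_j$, and $\omega_j=1$ near $E_j$. Define
\[
\Phi(y)=y+\sum_j\vartheta_j(y)(L-I)(y-x_j).
\]
For small $\varepsilon$ this is a diffeomorphism of $\R^d$, and $\Phi-\mathrm{id}=O(\varepsilon)$ in every $C^k$. Write $\Phi_*h=(h/\det\Phi')\circ\Phi^{-1}$, and put $g_0=\Phi_*g$. Then $g_0\ge0$ and $\|g_0-g\|_{C^k}\le C_k\varepsilon$.

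By \eqref{eq:isometry}, $\tilde q_j\circ\Phi=q_j$ on $\supp\omega_j$. Hence
\[
\psi_j:=\cR_jg-\tilde\cR_jg_0=\cR_j\big((1-\omega_j)g\big)-\tilde\cR_j\Phi_*\big((1-\omega_j)g\big).
\]
The support of $(1-\omega_j)g$ is a compact subset of $\supp f\setminus E_j$. On it, $q_j$ takes values in a compact subinterval of $q_j(U)\subset(0,\infty)$. For small $\varepsilon$, therefore, $\psi_j$ is smooth and supported in a fixed compact interval $I_j\subset q_j(U)$. It depends smoothly on $\tilde G$ and vanishes when $\tilde G=G$. Thus $\|\psi\|_{C^k}\le C_k\varepsilon$.

Regularity of $G$ and \eqref{eq:A0} give
\[
\cA(G)=\cA_0(G)=\cA_0(\tilde G)\subset\cA(\tilde G),
\]
so $\psi\perp\cA(G)$. Lemma~\ref{lem:range}(b) provides $h$ with $\tilde\cR h=\psi$ and $\|h\|_{C^k}\le C_k\varepsilon$, supported in a compact set $K\subset U$ that does not depend on $\tilde\gamma$.

Put $\tilde g=g_0+h$. Outside $K$ it equals $g_0\ge0$. On $K$ it is positive for small $\varepsilon$, because $\min_Kg>0$ and $\tilde g-g=O(\varepsilon)$. So $\tilde f$ is admissible, and the norm estimates follow. Finally, $\supp\tilde f\subset\Phi(\supp f)\cup K$. \qed

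\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the representation
\begin{equation}\label{eq:duhamel}
u(x,t)=(4\pi)^{-d/2}\int_0^t\int_{\R^d}e^{-|y|^2/4}f\big(x-\tau V-\sqrt\tau\,D^{1/2}y\big)\,dy\,d\tau .
\end{equation}

\medskip\noindent\emph{Part (a).}
Let $Z=\{\bz\in C([0,T])^N:\bz(0)=0\}$. By \eqref{eq:duhamel}, the map $\gamma\mapsto\bz(\gamma,f)\in Z$ is smooth. Let $\dot\bz$ be its derivative in the direction $\dot\gamma$. For fixed $h$,
\[
\bz(\gamma+\varepsilon\dot\gamma,f+\varepsilon h)-\bz(\gamma,f)=\varepsilon\big(\dot\bz+\bz(\gamma,h)\big)+O(\varepsilon^2).
\]
Let $U$ be a ball in $\{f>0\}\setminus X$. It suffices to show that $\{\bz(\gamma,h):h\in C_c^\infty(U)\}$ is dense in $Z$. We can then choose $h$ with $\|\dot\bz+\bz(\gamma,h)\|\le\mu/2$, and $f+\varepsilon h$ is admissible for small $\varepsilon$.

Let finite signed measures $\nu_j$ on $(0,T]$ annihilate this subspace, and put $n_j(t)=\nu_j([t,T])$. By Fubini's theorem and \eqref{eq:record}, $\sum_j\phi_j\circ q_j=0$ on $U$, where
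\[
\phi_j(s)=e^{\beta\cdot(x_j-x_1)}\int_0^Tn_j(t)\,(4\pi t)^{-d/2}e^{-\alpha t-s/(4t)}\,dt .
\]
Each $\phi_j$ is analytic on $(0,\infty)$ and tends to zero at infinity. By Lemma~\ref{lem:poly} it is a polynomial, so it vanishes. Uniqueness for the Laplace transform in the variable $1/(4t)$ gives $n_j=0$ almost everywhere. Since $n_j$ is left continuous, $\nu_j=0$. Density follows from the Hahn--Banach theorem.

\medskip\noindent\emph{Part (b).}
We have $\|\tilde f-f\|_{C^1}\le C_1|\tilde\gamma-\gamma|$. Differentiating \eqref{eq:duhamel} in $x$ therefore gives $|\nabla(\tilde u-u)|\le C|\tilde\gamma-\gamma|$ on $\R^d\times[0,T]$. The function $\tilde u-u$ vanishes at the original sensors, so the mean value theorem gives the claim.

\medskip\noindent\emph{Part (c).}
It suffices to compare each solution with its counterpart on $\R^d$. Take $R_0\ge1$ so large that $B_{R_0/2}$ contains the sensors and both supports. By \eqref{eq:duhamel}, for $|x|\ge R\ge R_0$ and $t\le T$,
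\[
|u|+|D\nabla u|\le\mu_R:=Ce^{-cR^2}.
\]
Let $u^\Omega$ be the weak solution in $\Omega$. Then $w=u^\Omega-u$ solves the homogeneous equation with zero initial value. Its Dirichlet and conormal data are bounded by $\mu_R$. Consider
\[
\bar w=\mu_R\,e^{\Lambda t}(1+x\cdot Gx),\qquad \Lambda=2d+2\sqrt\alpha .
\]
Since $|2V\cdot Gx|\le2\sqrt\alpha\,(1+x\cdot Gx)$, we have
\[
\bar w_t+V\cdot\nabla\bar w-\nabla\cdot(D\nabla\bar w)=\mu_Re^{\Lambda t}\big(\Lambda(1+x\cdot Gx)+2V\cdot Gx-2d\big)\ge0 .
\]
Moreover $\bar w\ge\mu_R$. Convexity gives $x\cdot n\ge R$ almost everywhere on $\partial\Omega$, where $n$ is the outward unit normal. Hence
\[
n\cdot D\nabla\bar w=2\mu_Re^{\Lambda t}\,x\cdot n\ge\mu_R .
\]
Test the differential inequality for $\pm w-\bar w$ with its positive part and apply Gronwall's inequality. This gives $|w|\le\bar w$ in $\Omega\times[0,T]$. At the sensors, $\bar w\le C\mu_R$. The same argument applies to $(\tilde\gamma,\tilde f)$, and the two records on $\R^d$ agree. \qed

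\end{document}
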